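# Delegated portfolio management under the worst default of a given law

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor delegates a portfolio to a manager until a random default time. The law of this time is known, but its dependence on the market is not. We ask which dependence is the worst for the investor. We assume exponential utilities, constant market coefficients, contractible prices and a compact convex portfolio constraint, and we allow every default that does not anticipate the market. The game between the portfolio and the default has a saddle point. If delegation is profitable, the net gain at the saddle point stays above a deterministic floor until default and, outside the atoms of the law, equals the floor at default. Without a tracking penalty, and if the zero and Merton portfolios are allowed, we solve the game for every law. A worst default is obtained by reflecting the market at a deterministic barrier and killing it there, at a rate given by an optimal stopping problem. If these two portfolios are interior to the constraint, its joint law with the prices is unique, and for uniform, Beta and exponential laws it is not a stopping time of the prices.

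**Keywords:** Principal–Agent problem, random horizon, dependence uncertainty, inverse first-passage problem, elastic barrier.

## 1 Introduction

A delegated investment often ends at a date that neither party chooses. A policyholder dies, a client withdraws, or a trading venue closes. The law of this date can be estimated from a life table or from past failures. Its joint behaviour with the market is much harder to estimate. Yet a fund that tends to close after losses is a different investment from one that tends to close after gains, even if their lifetimes have the same law.

Delegation in continuous time is usually modelled as a Principal–Agent problem, following Holmström and Milgrom [17]; see [7, 9] for portfolio management. Investment with a random horizon is studied in [6, 18]. Gennaro and Mastrolia [15] combine the two. Their contracts include a payment $U$ triggered by default, and they consider both bounded and unbounded default times. Their framework allows the default to depend on the market. Their experiments take it independent of the market and vary its law among uniform, Beta and exponential distributions.

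We ask the complementary question: *if the law of the default is fixed, which dependence on the market makes delegation least valuable?*

For a fixed payoff, optimizing over stopping times with a given law typically leads to the hitting time of a barrier [5]. One might therefore expect the worst default to be the first time the market falls below a curve. But the manager can see such a default coming and hedge it, and this changes the answer. In the model of Section 2 we obtain the following results.

- **With or without benchmark tracking.** There is a saddle point. If delegation is profitable, the net gain of the fund at a saddle point stays above a deterministic floor until default. Outside the atoms of the law, the net gain at default is a deterministic function of the default date (Theorem 2). This allows the tracking penalty that [15] uses for life insurance.
- **Without tracking.** This is the case that [15] uses for crypto assets. Suppose that the zero and Merton portfolios are allowed. To every barrier we attach an explicit default, and we prove that it is worst for its own law. Every law arises in this way. The worst value is that of an optimal stopping problem for reflected Brownian motion, and it is guaranteed by a portfolio lying between zero and Merton's (Theorem 5).
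- **Uniqueness and randomness.** If moreover those two portfolios are interior to the constraint, the worst default has a unique joint law with the prices. For each of the laws simulated in [15], it is not a stopping time of the prices (Corollary 7).

The barrier for a given law is obtained by a topological argument, not in closed form. We do not treat non-contractible prices.

The closest earlier work is on distribution-constrained optimal stopping [4, 5, 10] and the inverse first-passage problem [1, 12]. Bounds under a fixed default law or life table appear in [11, 16]. In these optimization problems the payoff is fixed, so the criterion is linear in the law of the stopped path. Here it is optimized over portfolios and is no longer linear. Unknown dependence between the market and a claim, rather than a horizon, is treated in [20]. Soft and elastic killing are used to model default in [2, 14], where the killing mechanism is postulated. Here it is the solution of the optimization.

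Three ideas in the proofs are borrowed. The exchange argument of Section 3 is a game version of the stop-go principle of [5]. Building a multiplier by integrating a value function in space follows Cox and Wang [8]. The compactness of barriers is used as in Anulova [1].

Section 2 sets up the model and reduces the contracting problem. Section 3 proves the floor theorem. Section 4 solves the problem without tracking. Section 5 gives examples and compares with an independent default. Appendix A shows that, for laws with a density, imposing the hypotheses of [15] on the default does not change the worst value.

## 2 The model and the optimization problem

### 2.1 Risky assets and portfolio dynamics

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ under $\mathbb P$, with augmented filtration $\mathbb F$. There are $m$ assets with
$$dS^i_t/S^i_t=b^i\,dt+\sigma^i\,dW_t ,$$
where $b$ and $\sigma$ are constant and $\sigma\sigma^\top$ is invertible. Let $C\subset\mathbb R^{1\times m}$ be nonempty, compact and convex. The set $\mathcal A$ of strategies consists of the $\mathbb F$-predictable $C$-valued processes.

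As in [15], the manager bears a tracking cost $c(t,p)=\frac\varepsilon2|p-\alpha_t|^2$, where $\varepsilon\ge0$ and $\alpha$ is a bounded Borel function. The wealth and the *net gain* are
$$X^\pi_t=x+\int_0^t\pi_s(b\,ds+\sigma\,dW_s),\qquad G^\pi_t=X^\pi_t-x-\int_0^tc(s,\pi_s)\,ds .$$

### 2.2 Default times with a given law

Only the minimum of the default time and $T$ matters, and we call it $\tau$. The unbounded case of [15] then corresponds to an atom at $T$.

**Definition.** A *default* is a $[0,T]$-valued stopping time of some filtration, on an extension of the probability space, in which $W$ is a Brownian motion. We write $\mathcal T(\mu)$ for the set of defaults with law $\mu$.

This is the immersion property. We identify defaults that have the same joint law with $W$. A default is then described by its conditional distribution
$$A_t=\mathbb P(\tau\le t\mid\mathcal F_T).$$
This can be any adapted, right-continuous, nondecreasing process with $A_{0-}=0$ and $A_T=1$. We use two standard facts from [3].

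- **(D1)** Defaults form a convex set, compact for weak convergence of the law of $(W,\tau)$. Let $\Phi$ be an $\mathcal F_T$-measurable process. The map $\tau\mapsto\mathbb E[\Phi_\tau]$ is continuous if $\Phi$ has continuous paths and $\sup|\Phi|$ is integrable. By monotone approximation, it is upper semicontinuous if the paths are upper semicontinuous and $\sup\Phi^+$ is integrable.
- **(D2)** Every default is a mixture of the $\mathbb F$-stopping times $\inf\{t:A_t\ge u\}$, $0<u<1$.

### 2.3 Contracts and the value of delegation

A contract $\xi$ is a Borel function of $(\tau,S_{\cdot\wedge\tau},X_{\cdot\wedge\tau})$. The manager and the investor have risk aversions $\eta,\varsigma>0$ and certainty equivalents
$$V^A=-\frac1\eta\log\mathbb E\Big[e^{-\eta(\xi-\int_0^\tau c(s,\pi_s)ds)}\Big],\qquad V^P=-\frac1\varsigma\log\mathbb E\Big[e^{-\varsigma(X^\pi_\tau-\xi)}\Big].$$
The investor maximizes $V^P$ over the pairs $(\xi,\pi)$ such that $\pi$ maximizes $V^A$ and $V^A\ge r$, where $r$ is the manager's reservation level. Set $1/\gamma=1/\eta+1/\varsigma$ and
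$$K(\pi,\tau)=\mathbb E\big[e^{-\gamma G^\pi_\tau}\big],\qquad v(\tau)=-\frac1\gamma\log\min_{\pi\in\mathcal A}K(\pi,\tau).$$
The minimum exists. Indeed, $\mathcal A$ is weakly compact in $L^2(dt\otimes\mathbb P)$, and $K(\cdot,\tau)$ is convex and strongly continuous, hence weakly lower semicontinuous.

The following reduction is classical risk sharing [22]; see also [7, 9].

**Proposition 1.** *For every default $\tau$, the investor's value is $x-r+v(\tau)$. It is attained by*
$$\xi^y=y+\frac\gamma\eta G^\pi_\tau+\int_0^\tau c(s,\pi_s)\,ds,\qquad y=r-\frac\gamma\eta v(\tau).$$

*Proof.* The covariations of $X$ with the log-prices equal $\int\pi\sigma\sigma^\top ds$ and can be computed pathwise [19]. They determine $\pi$, so $\xi^y$ is a contract. Since $\gamma/\eta+\gamma/\varsigma=1$, Hölder's inequality gives, for every $(\xi,\pi)$,
$$V^A+V^P\le x-\gamma^{-1}\log K(\pi,\tau)\le x+v(\tau).$$
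Under $\xi^y$ we have $V^A=y-\eta^{-1}\log K(\pi,\tau)$ and $V^P=x-y-\varsigma^{-1}\log K(\pi,\tau)$. The manager therefore minimizes $K$ and obtains $r$, and the bound is attained. ∎

Our problem is thus
$$v_*(\mu)=\inf_{\tau\in\mathcal T(\mu)}v(\tau).$$
A minimizer is called a *worst default*.

**Remark.** Only the fixed fee $y$ depends on the default. With $y=r-\gamma v_*(\mu)/\eta$, the contract is accepted for every $\tau\in\mathcal T(\mu)$ and gives the investor at least $x-r+v_*(\mu)$. By Proposition 1, no contract that is always accepted guarantees more.

## 3 The worst default and the floor

A *saddle point* is a pair $(\pi^*,\tau^*)\in\mathcal A\times\mathcal T(\mu)$ such that
$$K(\pi^*,\tau)\le K(\pi^*,\tau^*)\le K(\pi,\tau^*)\qquad\text{for all }\pi\in\mathcal A,\ \tau\in\mathcal T(\mu).$$
Then $\tau^*$ is a worst default, and $\pi^*$ secures $v_*(\mu)$ without knowledge of the dependence. Every other worst default also forms a saddle point with $\pi^*$.

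**Hypothesis (P): profitable delegation.** For every $t$,
$$\rho(t):=\max_{p\in C}\Big\{pb-c(t,p)-\frac\gamma2|p\sigma|^2\Big\}>0 .$$

**Theorem 2 (Floor).** *For every law $\mu$ on $[0,T]$ there is a saddle point. Assume (P), let $(\pi^*,\tau)$ be any saddle point, and put $G=G^{\pi^*}$. Let $\ell(t)$ be the essential infimum of $G_t$ on $\{\tau>t\}$, with $\ell(t)=+\infty$ if this event is null. Then $\ell$ is upper semicontinuous and, almost surely,*
$$G_t\ge\ell(t)\ \text{ for all }t<\tau,\qquad G_\tau\le\ell(\tau).$$
*Moreover, $G_\tau=\ell(\tau)$ almost surely on the event that $\tau$ is not an atom of $\mu$.*

*Proof. Step 1. Existence.* The map $K$ is convex and lower semicontinuous on the weakly compact set $\mathcal A$. By (D1), it is affine and continuous on the compact set $\mathcal T(\mu)$. The minimax theorem [21] gives a saddle point.

*Step 2. Survival is valuable.* Fix $t$ and set
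$$k_t(\pi)=\mathbb E\big[\mathbf 1_{\tau>t}\,e^{-\gamma(G^\pi_\tau-G^\pi_t)}\mid\mathcal F_t\big],\qquad k_t=k_t(\pi^*).$$
Then $k_t\le k_t(\pi)$ for every $\pi\in\mathcal A$. Otherwise, switching to $\pi$ at time $t$ on $\{k_t(\pi)<k_t\}$ would improve on $\pi^*$.

Let $p(t)$ be the maximizer in (P). The process $e^{-\gamma G^p}$ has drift $-\gamma\rho\, e^{-\gamma G^p}<0$. Hence
$$k_t\le k_t(p)<1-A_t\qquad\text{on }\{A_t<1\}.\tag{1}$$

*Step 3. Exchanging two futures.* Let $(W',\tau')$ be an independent copy of $(W,\tau)$. Primes denote the quantities attached to it. Write $\mathcal E=e^{-\gamma G}$ and
$$D=\{\tau<\tau',\ \mathcal E_\tau<\mathcal E'_\tau\}.$$
On $D$, the fund that defaults first is the richer one. This event is known at time $\tau\wedge\tau'$.

On $D$, let $\tilde W$ follow $W$ up to $\tau$ and the increments of $W'$ afterwards, and set $(\tilde\tau,\tilde\tau')=(\tau',\tau)$. Off $D$, set $\tilde W=W$ and $(\tilde\tau,\tilde\tau')=(\tau,\tau')$. In the joint filtration, $\tilde W$ and $W'$ are Brownian motions and $\tilde\tau,\tilde\tau'$ are stopping times. The two dates have only been permuted, so the equal mixture of the laws of $(\tilde W,\tilde\tau)$ and $(W',\tilde\tau')$ belongs to $\mathcal T(\mu)$.

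Regard $\pi^*$ as a functional of the Brownian path, and let $\tilde{\mathcal E}$ be computed from $\tilde W$. The saddle inequality gives
$$0\ge\mathbb E\big[\mathbf 1_D(\tilde{\mathcal E}_{\tau'}+\mathcal E'_\tau-\mathcal E_\tau-\mathcal E'_{\tau'})\big].$$
Condition on $(W,\tau)$, and write $t=\tau$ and $u=\mathcal E_\tau$. After $t$, applying $\pi^*$ to the concatenated path is an admissible strategy for $W'$. By Step 2, the conditional expectation is at least
$$\mathbb E'\Big[\mathbf 1_{\mathcal E'_t>u}\big(uk'_t+(\mathcal E'_t-u)(1-A'_t)-\mathcal E'_tk'_t\big)\Big]=\mathbb E'\big[(\mathcal E'_t-u)^+(1-A'_t-k'_t)\big].$$
By (1) this is nonnegative, so it vanishes for almost every $(t,u)$. By (1) again, $\mathbb P'(\tau'>t,\ \mathcal E'_t>u)=0$. This says that $G_\tau\le\ell(\tau)$.

*Step 4. The floor.* We have $\ell(t)<a$ if and only if $\mathbb P(\tau>t,\ G_t<a)>0$. This probability is lower semicontinuous in $t$ by Fatou's lemma, so $\ell$ is upper semicontinuous.

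For each rational $a$, choose a countable dense subset of $\{\ell\ge a\}$. Almost surely, $G_t\ge a$ at all its points $t<\tau$. By continuity, this extends to all of $\{\ell\ge a\}\cap[0,\tau)$. It also extends to $t=\tau$ if $\tau$ is a limit from the left of points of $\{\ell\ge a\}$. A subset of the line has only countably many points isolated from the left. Hence $G_\tau\ge\ell(\tau)$ unless $\tau$ belongs to a fixed countable set, which proves the last claim. ∎

## 4 Solving the problem without tracking

**Hypothesis (F).** $\varepsilon=0$, $b\ne0$, and $C$ contains $0$ and the Merton portfolio $\pi^M=\gamma^{-1}b^\top(\sigma\sigma^\top)^{-1}$.

We assume (F) in Sections 4 and 5. It implies (P). Set
$$\theta=\sigma^\top(\sigma\sigma^\top)^{-1}b,\qquad\kappa=\tfrac12|\theta|^2,\qquad\zeta_t=-\theta\cdot W_t-\kappa t,\qquad d\mathbb Q=e^{\zeta_T}d\mathbb P .$$
The process $\zeta$ is a function of time and of the prices, and it is high when the market has done badly. Under $\mathbb Q$, the process $W^{\mathbb Q}_t=W_t+\theta t$ is a Brownian motion, and $\zeta_t-\kappa t$ and every $G^\pi$ are martingales. A default has the same conditional distribution $A$ under $\mathbb P$ and $\mathbb Q$.

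### 4.1 An auxiliary stopping problem

A *barrier* is a lower semicontinuous function $\beta:[0,T]\to[-\infty,\infty]$ with $\beta(T)=-\infty$. We reflect $\zeta$ below $\beta$ by setting
$$R_t=\sup_{s\le t}(\zeta_s-\beta(s))^+,\qquad R_{0-}=0,\qquad Z_t=\zeta_t-R_{t-}.$$
The process $R$ is right-continuous, and $Z$ is left-continuous and upper semicontinuous. Define
$$g(t,z)=\sup_{t\le\nu\le T}\mathbb E^{\mathbb Q}\Big[\kappa(\nu-t)-\sup_{t\le s<\nu}\big(z+\zeta_s-\zeta_t-\beta(s)\big)^+\Big],$$
where $\nu$ ranges over stopping times and the empty supremum is $0$. Finally, put
$$J_t=Z_t+g(t,Z_t),$$
with $J_t=-\infty$ when $Z_t=-\infty$. Thus $J_0=g(0,0)=\sup_\nu\mathbb E^{\mathbb Q}[Z_\nu]$.

For stopping times $\nu\le\nu'$ we have
$$\mathbb E^{\mathbb Q}[Z_{\nu'}\mid\mathcal F_\nu]\le J_\nu,\qquad\mathbb E^{\mathbb Q}[J_\nu]\le J_0.\tag{2}$$
The first inequality follows from the strong Markov property. The second is the dynamic programming principle for stopping problems with a Borel reward [13]. By (D2), both remain true in any filtration in which $W^{\mathbb Q}$ is a Brownian motion.

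**Lemma 3.**

(a) *$0\le g(t,z)\le\kappa(T-t)$, and $g(t,\cdot)$ is nonincreasing and $1$-Lipschitz.*

(b) *$g(t,z)\le\kappa s+\mathbb E^{\mathbb Q}[g(t+s,z+\zeta_s)]$ for $0\le s\le T-t$, and $g$ is Borel.*

(c) *If $z<\beta(t)$, then $g(t,z)>0$. If $z\ge\beta(t)$, then $g(t,z+y)=(g(t,z)-y)^+$ for $y\ge0$.*

(d) *There is a stopping time $\bar\tau$ such that $J_{\cdot\wedge\bar\tau}$ is a continuous $\mathbb Q$-martingale, $J>Z$ on $[0,\bar\tau)$, and $J_{\bar\tau}=Z_{\bar\tau}$.*

*Proof.* Part (a) is immediate.

For (b), replace $\nu$ by $\nu\vee(t+s)$, drop $[t,t+s)$ from the supremum, and condition on $\mathcal F_{t+s}$. With (a), the inequality shows that $g(\cdot,z)$ is lower semicontinuous from the right. Hence $g$ is Borel.

For (c), if $z<\beta(t)$, stopping at the first contact with $\beta$ earns a positive reward. Suppose $z\ge\beta(t)$. It suffices to use stopping times of the increments after $t$, and these satisfy either $\nu=t$ a.s. or $\nu>t$ a.s. In the second case, raising $z$ by $y$ lowers the reward by exactly $y$.

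For (d), facts (D1) and (D2) give a stopping time $\nu$ maximizing $\mathbb E^{\mathbb Q}[Z_\nu]$. Let $M_t=\mathbb E^{\mathbb Q}[Z_\nu\mid\mathcal F_t]$. By (2), $M=J$ at every stopping time not exceeding $\nu$. By the section theorem, $M=J$ on $[0,\nu]$. Take for $\bar\tau$ the first point of the closed set $\{t:M_t\le Z_t\}$. ∎

### 4.2 The default attached to a barrier

Put $N_t=e^{-R_t}$ and $L_t=e^{J_t-\zeta_t}$. On $[0,\bar\tau)$, the process $L_t-N_{t-}$ is positive and lower semicontinuous, hence locally bounded away from zero.

**Definition.** The default $\tau^\beta$ has conditional distribution $A$ given by
$$dA_t=(1-A_{t-})\,d\Lambda_t,\qquad d\Lambda_t=\frac{-dN_t}{L_t-N_t}\qquad\text{on }[0,\bar\tau),\tag{3}$$
and by $A_t=1$ for $t\ge\bar\tau$. Its law under $\mathbb P$ is denoted by $\mu_\beta$.

The jumps of $\Lambda$ are smaller than $1$, so $A_t<1$ for $t<\bar\tau$. Where $R$ is continuous, the hazard is
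$$d\Lambda_t=\frac{dR_t}{e^{g(t,\beta(t))}-1}.\tag{4}$$
The barrier is thus elastic where $g(t,\beta(t))>0$ and absorbing where $g(t,\beta(t))=0$.

**Lemma 4.** *The default $\tau^\beta$ satisfies $Z_{\tau^\beta}\ge\beta(\tau^\beta)$. It is the only default such that, almost surely,*
$$N_t(1-A_t)+\int_{[0,t]}L_s\,dA_s=1\qquad\text{for all }t\in[0,T].\tag{5}$$

*Proof.* Before $\bar\tau$, the process $R$ is locally constant on the open set $\{Z<\beta\}$, so $dA$ does not charge this set. At $\bar\tau$ we have $g(\bar\tau,Z_{\bar\tau})=0$, and Lemma 3(c) gives $Z_{\bar\tau}\ge\beta(\bar\tau)$. This proves the first claim.

On $[0,\bar\tau)$, integration by parts shows that (5) is equivalent to the linear equation (3), which has a unique solution. Since $L_{\bar\tau}=N_{\bar\tau-}$, putting the remaining mass at $\bar\tau$ preserves (5).

It remains to show that any solution of (5) has $A_{\bar\tau}=1$. Subtracting (5) at $\bar\tau-$ from (5) at $T$ gives
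$$\int_{(\bar\tau,T]}(L_s/L_{\bar\tau}-1)\,dA_s=0.\tag{6}$$
Since $u\log u\ge u-1$, it follows that
$$\int_{(\bar\tau,T]}\log(L_s/L_{\bar\tau})\,L_s\,dA_s\ge0.$$
By (5) at $T$, the measure $L\,dA$ is the conditional distribution of a default $\tilde\tau$. Taking expectations and using (2), we obtain
$$0\le\mathbb E^{\mathbb Q}\big[(J-\zeta)_{\tilde\tau\vee\bar\tau}-(J-\zeta)_{\bar\tau}\big]\le-\kappa\,\mathbb E^{\mathbb Q}[(\tilde\tau-\bar\tau)^+].$$
Hence $\int_{(\bar\tau,T]}L\,dA=0$, and (6) gives $A_{\bar\tau}=1$. ∎

**Theorem 5 (The worst default).** *Assume (F).*

(i) *For every barrier $\beta$, the default $\tau^\beta$ is worst for the law $\mu_\beta$, and*
$$v_*(\mu_\beta)=\frac{J_0}\gamma=\frac1\gamma\sup_\nu\mathbb E^{\mathbb Q}[\kappa\nu-R_{\nu-}].$$
*It forms a saddle point with a strategy $\pi^*=\phi\,\pi^M$, where $\phi$ is $[0,1]$-valued and predictable for the filtration of the prices. Moreover, $\gamma G^{\pi^*}=J_0-J$ on $[0,\bar\tau]$.*

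(ii) *Every probability law on $[0,T]$ equals $\mu_\beta$ for some barrier $\beta$.*

(iii) *If $0$ and $\pi^M$ are interior to $C$, every worst default for $\mu_\beta$ has the same joint law with $S$ as $\tau^\beta$.*

**Economic interpretation.** Take the contract of Proposition 1 at this saddle point, and write $\tau=\tau^\beta$.

- The fee is $\xi=r-J_\tau/\eta$.
- By (5), the conditional expectation of $e^{J_\tau}$, given $\mathcal F_t$ and survival to $t$, is $e^{\zeta_t-R_t}$. Before default, the manager's continuation value is therefore $r-(\zeta_t-R_t)/\eta$. It is reflected at the deterministic curve $r-\beta/\eta$.
- Its jump at default is the default compensation of [15]. Here it equals $U_t=-g(t,Z_t)/\eta$.
- Formula (4) reads $(e^{-\eta U_t}-1)\,d\Lambda_t=dR_t$. The term $\frac{\lambda_t}{\eta}(e^{-\eta U_t}-1)\,dt$, which pays for default risk in the contracts of [15], thus becomes the reflection term $dR_t/\eta$.

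### 4.3 Verification

*Proof of Theorem 5(i).* Write $\tau=\tau^\beta$ and $\mu=\mu_\beta$.

*Step 1. No strategy does better against $\tau$.* Let $\tilde\tau\le\bar\tau$ be the default with conditional distribution $L\,dA$. For $\pi\in\mathcal A$, Jensen's inequality and Lemma 3(d) give
$$K(\pi,\tau)=\mathbb E^{\mathbb Q}\int e^{-\gamma G^\pi_t-\zeta_t}\,dA_t=\mathbb E^{\mathbb Q}\big[e^{-\gamma G^\pi_{\tilde\tau}-J_{\tilde\tau}}\big]\ge e^{-J_0}.\tag{7}$$

*Step 2. A multiplier for the law.* Let $\psi(t)=\int_{\mathbb R}g(t,z)e^z\,dz\in[0,\infty]$. We claim that
$$\int\psi\,d\mu\le\int_{-\infty}^0g(0,z)e^z\,dz-J_0.\tag{8}$$
Write $\mathsf R=R_{\tau-}$ and $\mathsf g=g(\tau,Z_\tau)$. The variable $\mathsf R$ is $\mathbb Q$-integrable because $J_\tau$ is. For $y\ge0$, apply the second inequality of (2) to the barrier $\beta+y$:
$$g(0,-y)\ge\mathbb E^{\mathbb Q}\big[\kappa\tau-(\mathsf R-y)^++g(\tau,\zeta_\tau-y\vee\mathsf R)\big].$$
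Integrate against $e^{-y}dy$. With $I=\int_{\mathsf R}^\infty g(\tau,\zeta_\tau-y)e^{-y}dy$, this gives
$$\int_{-\infty}^0g(0,z)e^zdz\ge\mathbb E^{\mathbb Q}\big[\kappa\tau-(\mathsf R-1+e^{-\mathsf R})+(1-e^{-\mathsf R})\mathsf g+I\big].$$
On the other hand, $Z_\tau\ge\beta(\tau)$, so Lemma 3(c) gives
$$\int\psi\,d\mu=\mathbb E^{\mathbb Q}\int_{\mathbb R}g(\tau,\zeta_\tau-y)e^{-y}dy=\mathbb E^{\mathbb Q}\big[e^{-\mathsf R}(e^{\mathsf g}-1-\mathsf g)+I\big].$$
The difference of the two right-hand sides is
$$\mathbb E^{\mathbb Q}\big[\kappa\tau-\mathsf R+\mathsf g+1-e^{\mathsf g-\mathsf R}\big]=\mathbb E^{\mathbb Q}[J_\tau]+1-\mathbb E^{\mathbb Q}[L_\tau]=J_0 .$$
This proves (8).

*Step 3. Smoothing.* Extend $g$ to times in $[-1,0)$ by $g(-s,z)=\kappa s+\mathbb E^{\mathbb Q}[g(0,z+\zeta_s)]$. This preserves Lemma 3(a) and (b). For $0<\delta<1$, let $\chi_\delta$ be a smooth probability density with compact support in $(0,\delta)\times(-\delta,\delta)$. Set
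$$g_\delta=(1-\delta)\,g*\chi_\delta-\kappa\delta,\qquad h_\delta(t,z)=z+g_\delta(t,z).$$
On $[0,T]\times\mathbb R$, the function $g_\delta$ is smooth with bounded derivatives, and $\delta\le\partial_zh_\delta\le1$. Lemma 3(b) has two consequences:
$$\partial_tg_\delta+\kappa(1+\partial_zg_\delta+\partial_{zz}g_\delta)\ge0,\qquad\int_{\mathbb R}g_\delta(t,z)^+e^zdz\le e^\delta\psi(t).\tag{9}$$
For the first, convolve the inequality in (b), divide by $s$ and let $s\downarrow0$. For the second, integrate
$$g(t-s,z-y)-\kappa\delta\le\mathbb E^{\mathbb Q}[g(t,z-y+\zeta_s)],\qquad 0<s<\delta,$$
and use $\mathbb E^{\mathbb Q}[e^{-\zeta_s}]=1$.

*Step 4. A strategy that works against every default.* Define
$$w_\delta(t,u)=\sup_{z\in\mathbb R}\Big\{e^z(u-z+1)-\int_{-\infty}^zg_\delta(t,y)e^y\,dy\Big\}.$$
Letting $z\to-\infty$ gives $w_\delta\ge0$. Taking $z=u$ gives $w_\delta(t,u)\ge e^u-e^\delta\psi(t)$.

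The supremum is attained at the unique $z=z(t,u)$ with $h_\delta(t,z)=u$. Put $\phi_\delta(t,u)=\partial_zh_\delta(t,z(t,u))$. This function takes values in $[\delta,1]$ and is Lipschitz in $u$. By the envelope formula and (9),
$$\partial_uw_\delta=e^z,\qquad\partial_{uu}w_\delta=e^z/\phi_\delta,\qquad\partial_tw_\delta\le\kappa\int_{-\infty}^z\partial_y\big(e^y\partial_yh_\delta\big)\,dy=\kappa e^z\phi_\delta .$$

Let $H^\delta$ be the strong solution of
$$dH^\delta_t=-\phi_\delta(t,H^\delta_t)(\theta\cdot dW_t+2\kappa\,dt),\qquad H^\delta_0=J_0.$$
Then $H^\delta=J_0-\gamma G^{\pi^\delta}$ for the admissible strategy $\pi^\delta_t=\phi_\delta(t,H^\delta_t)\pi^M$. Under $\mathbb P$, the drift of $w_\delta(t,H^\delta_t)$ is
$$\partial_tw_\delta-2\kappa\phi_\delta\,\partial_uw_\delta+\kappa\phi_\delta^2\,\partial_{uu}w_\delta\le0 .$$
So $w_\delta(t,H^\delta_t)$ is a nonnegative supermartingale. For every $\tau'\in\mathcal T(\mu)$, we obtain
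$$e^{J_0}K(\pi^\delta,\tau')=\mathbb E\big[e^{H^\delta_{\tau'}}\big]\le w_\delta(0,J_0)+e^\delta\int\psi\,d\mu.\tag{10}$$

*Step 5. The limit.* As $\delta\to0$, we have $g_\delta(0,\cdot)\to g(0,\cdot)$ uniformly, and the maximizers $z(0,J_0)$ stay bounded. The function $z+g(0,z)$ is nondecreasing and equals $J_0$ at $z=0$, so the limiting supremum is attained at $z=0$. Therefore
$$w_\delta(0,J_0)\to J_0+1-\int_{-\infty}^0g(0,y)e^ydy .$$
By (8), the right-hand side of (10) has a limit that is at most $1$.

Let $\pi^*$ be a weak limit point of $\pi^\delta$. It has the stated form. By weak lower semicontinuity, $K(\pi^*,\tau')\le e^{-J_0}$ for all $\tau'\in\mathcal T(\mu)$. With (7), this gives the saddle point and the value.

Finally, equality holds in (7) for $\pi^*$. So the martingale $\gamma G^{\pi^*}+J$, stopped at $\tilde\tau$, is constant. Since $\mathbb Q(\tilde\tau>t\mid\mathcal F_T)=N_t(1-A_t)>0$ for $t<\bar\tau$, it is constant on $[0,\bar\tau]$. ∎

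### 4.4 Matching the law

Identify a barrier with its epigraph, a closed subset of $[0,T]\times[-\infty,\infty]$. Barriers form a compact metric space for the Hausdorff distance. Convergence $\beta_n\to\beta$ means that $\liminf\beta_n(s_n)\ge\beta(s)$ whenever $s_n\to s$, and that for each $s$ some such sequence has $\beta_n(s_n)\to\beta(s)$.

It follows that if $\beta_n\to\beta$, $t_n\to t$ and the driving paths converge uniformly, then
$$R_{t-}\le\liminf R^n_{t_n-}\le\limsup R^n_{t_n}\le R_t.\tag{11}$$

**Lemma 6.** *The map $\beta\mapsto\mu_\beta$ is weakly continuous.*

*Proof.* Let $\beta_n\to\beta$. All expectations in this proof are under $\mathbb Q$.

*Step 1. We have $\liminf J^n_0\ge J_0$.* We may assume $J_0>0$, so that $\bar\tau>0$. Brownian stopping times are predictable, so there are stopping times $\nu_k<\bar\tau$ increasing to $\bar\tau$. In the $n$-th problem, stop at $\nu_k$ or when $R^n$ reaches a level $a$, whichever comes first. This gives
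$$J^n_0\ge\mathbb E\big[\kappa\nu_k\mathbf 1_{R^n_{\nu_k}<a}-R^n_{\nu_k}\wedge a\big].$$
By (11) and Fatou's lemma,
$$\liminf J^n_0\ge\mathbb E\big[\kappa\nu_k\mathbf 1_{R_{\bar\tau-}<a}-R_{\bar\tau-}\big].$$
Now let $a,k\to\infty$.

*Step 2. The values at default converge.* Let $\tau_n=\tau^{\beta_n}$ and $\Gamma_n=J^n_{\tau_n}$. By Theorem 5(i), $\Gamma_n-J^n_0$ is a stochastic integral with a uniformly bounded integrand. So each exponential moment of $\Gamma_n$ is bounded uniformly in $n$.

Along a subsequence, Skorokhod's representation gives copies such that
$$(W^n,\tau_n,\bar\tau_n,\Gamma_n)\to(W,\tau,\nu,\Gamma)\quad\text{a.s.}$$
For all but countably many $t$, the vector $(W_{\cdot\wedge t},\tau\wedge t,\nu\wedge t,\Gamma\mathbf 1_{\tau\le t})$ is independent of the increments of $W$ after $t$, because this holds before the limit. In the right-continuous filtration generated by these vectors, $W^{\mathbb Q}$ is therefore a Brownian motion, $\tau\le\nu$ are stopping times, and $\Gamma$ is known at time $\tau$.

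Let $f\ge0$ be a bounded continuous function of $(W_{\cdot\wedge\tau},\tau,\Gamma)$, and let $f_n$ be its analogue before the limit. Then
$$\mathbb E[f\,\Gamma]=\lim\mathbb E[f_nZ^n_{\bar\tau_n}]\le\mathbb E[fZ_\nu]\le\mathbb E[fJ_\tau].$$
The equality uses Lemma 3(d). The first inequality uses (11), the bound $Z^n\le\zeta^n$ and Fatou's lemma. The second uses (2).

Thus $\Gamma\le J_\tau$. But $\mathbb E[\Gamma]=\lim J^n_0\ge J_0\ge\mathbb E[J_\tau]$, so $\Gamma=J_\tau$.

*Step 3. Identification.* For bounded continuous $\varphi$, equation (5) for $\beta_n$ gives
$$\mathbb E\Big[\varphi(W^n)\big(N^n_t\mathbf 1_{\tau_n>t}+e^{\Gamma_n-\zeta^n_{\tau_n}}\mathbf 1_{\tau_n\le t}\big)\Big]=\mathbb E[\varphi(W^n)].$$
We can pass to the limit at $t=T$, and at every $t$ for which $\tau\ne t$ and $R_t=R_{t-}$ a.s. This excludes only countably many $t$. By right-continuity, $\tau$ satisfies (5), so $\tau=\tau^\beta$ by Lemma 4.

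The joint laws with $W$ therefore converge under $\mathbb Q$. They also converge under $\mathbb P$, since the density is a fixed function of $W$. ∎

*Proof of Theorem 5(ii).* Suppose first that $\mu$ is carried by $t_1<\dots<t_k<T$ and $T$, and charges each of these points. Let $\lambda_i=\mu(\{t_i\})/\mu([t_i,T])\in(0,1)$.

Consider the barriers equal to $+\infty$ off these points. They are parametrized continuously by the cube $[-\infty,\infty]^k$. By Lemma 4, their laws are carried by the same finite set. The functions
$$F_i(\beta)=\mu_\beta(\{t_i\})-\lambda_i\,\mu_\beta([t_i,T])$$
are therefore continuous by Lemma 6.

If $\beta(t_i)=+\infty$, then $\mu_\beta(\{t_i\})=0$ and $F_i\le0$. If $\beta(t_i)=-\infty$, then $\tau^\beta\le\bar\tau\le t_i$ and $F_i\ge0$. Each $F_i$ thus has opposite signs on the $i$-th pair of opposite faces, and the Poincaré–Miranda theorem gives a common zero. At this zero, $\mu_\beta=\mu$ by induction on $i$.

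Such laws $\mu$ are dense. The range of $\beta\mapsto\mu_\beta$ is compact, so it contains every law. ∎

### 4.5 Uniqueness

*Proof of Theorem 5(iii).* Let $\tau'$ be a worst default, and set $A'_t=\mathbb P(\tau'\le t\mid S)$. This process is adapted. Put $H=J_0-\gamma G^{\pi^*}$ and $\hat L=e^{H-\zeta}$, so that $H=J$ and $\hat L=L$ on $[0,\bar\tau]$.

Let $T_0$ be the first time at which $\beta=-\infty$. Then $\bar\tau\le T_0$, so $\tau'\le T_0$ a.s. Also, $g(t,\cdot)\le\kappa(T_0-t)$ for $t\le T_0$.

We use the following consequence of the support theorem and the lower semicontinuity of $\beta$.

**(S)** If $t<t'<T_0$, $z<\beta(t)$ and $z'<\beta(t')$, then with positive probability the path $z+\zeta_\cdot-\zeta_t$ stays strictly below $\beta$ on $[t,t']$ and ends above $z'$.

*Step 1. First-order condition.* The strategy $\pi^*$ minimizes $K(\cdot,\tau')$ and takes values in a compact subset of the interior of $C$. Differentiating in the direction of a bounded predictable process $p$ gives
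$$\mathbb E^{\mathbb Q}\Big[\hat L_{\tau'}\int_0^Tp\,\sigma\,dW^{\mathbb Q}\Big]=0.$$
Also, $\mathbb E^{\mathbb Q}[\hat L_{\tau'}]=e^{J_0}K(\pi^*,\tau')=1$. Martingale representation in the filtration of the prices yields
$$\int_{[0,T]}\hat L_s\,dA'_s=1\quad\text{a.s.}\tag{12}$$

*Step 2. For $t<T_0$, the map $z\mapsto z+g(t,z)$ is strictly increasing below $\beta(t)$.* Let $z<z'<\beta(t)$. Choose $t'\in(t,T_0)$ with $\kappa(T_0-t')<z'-z$. Let $E$ be the event that the path from $z'$ stays below $\beta$ on $[t,t']$. It has positive probability by (S).

Given a stopping rule $\nu\le T_0$ for the starting point $z$, use it from $z'$, but on $E$ stop at $t'$ at the latest. The loss of reward is at most $\kappa(T_0-t')$ on $E$ and at most $z'-z$ elsewhere. Hence $g(t,z')>g(t,z)-(z'-z)$.

*Step 3. Before $\bar\tau$, default occurs only on the barrier.* Call $t$ *free* if $t<\bar\tau$ and $Z_t<\beta(t)$. The free times form an open set. We show that $\tau'$ is a.s. not free.

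The equal mixture of $\tau'$ and $\tau^\beta$ forms a saddle point with $\pi^*$. Since $A_t<1$ exactly when $t<\bar\tau$, Theorem 2 gives
$$H_{\tau'}\ge a(\tau'),\qquad a(t):=\text{the essential supremum of $J_t$ on }\{\bar\tau>t\}.$$
Almost surely, every free time $t>0$ is preceded by a rational time that is free with positive probability. Starting (S) from that rational time shows that $a(t)\ge z'+g(t,z')$ for all $z'<\beta(t)$. By Step 2, $a(t)>J_t=H_t$. So $\tau'$ is not a positive free time. If $0$ is free, then $\mu_\beta(\{0\})=0$, so $\tau'\neq0$ a.s.

*Step 4. Equation (5) holds before $\bar\tau$.* Fix $t$. By (12), the $\mathcal F_t$-measurable variable
$$\Delta_t=N_t(1-A'_t)+\int_{[0,t]}\hat L_s\,dA'_s-1$$
equals $\int_{(t,T_0]}(N_t-\hat L_s)\,dA'_s$.

Suppose that $t$ is free, and let $t<t'<T_0$. By (S), the whole of $[t,t']$ is free with positive conditional probability given $\mathcal F_t$. On that event, $dA'$ does not charge $(t,t']$, and
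$$0\le\log(\hat L_{t'}/N_t)\le\kappa(T_0-t').$$
The Itô process $\log\hat L$ has bounded coefficients. So, for a suitable constant $c_0$, its oscillation on $[t',T_0]$ is at most $c_0\sqrt{T_0-t'}$ with positive conditional probability given $\mathcal F_{t'}$. Since $\Delta_t$ is $\mathcal F_t$-measurable, it follows that
$$|\Delta_t|\le e^{\kappa(T_0-t')+c_0\sqrt{T_0-t'}}-1$$
a.s. on the event that $t$ is free. Letting $t'\uparrow T_0$ gives $\Delta_t=0$ there.

Free times are a.s. dense in $[0,\bar\tau)$. Indeed, on an interval without free times, $\zeta-\beta=R$ is finite and monotone. For a fixed interval this has probability zero, since otherwise two independent copies of $\zeta$ would differ by a function of bounded variation with positive probability. By right-continuity, $\Delta=0$ on $[0,\bar\tau)$.

*Step 5. Conclusion.* By Step 4, $A'=A$ on $[0,\bar\tau)$. The last part of the proof of Lemma 4 now applies, with the martingale $H$ in place of $J$ and with (12) in place of (5) at $T$. It gives $A'_{\bar\tau}=1$. Thus $A'=A$. ∎

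## 5 Examples and comparison with an independent default

**Two possible dates.** Let $\beta=+\infty$ except at $t_1$ and $T$, and put $k=\kappa(T-t_1)$. Then $g(t_1,z)=(k-(z-\beta(t_1))^+)^+$. With $\varrho=(\zeta_{t_1}-\beta(t_1))^+\wedge k$, formula (3) and Theorem 5 give
$$\mathbb P(\tau^\beta=t_1\mid\mathcal F_T)=\frac{e^{\varrho}-1}{e^k-1},\qquad\gamma v_*(\mu_\beta)=\kappa T-\mathbb E^{\mathbb Q}[\varrho].$$
The level $\beta(t_1)$ is chosen to match the mass at $t_1$. The default probability rises from $0$ to $1$ across a band of market outcomes. The width $k$ of this band is $\gamma$ times the value of the remaining investment period.

**When first passage is the worst.** Let $\beta$ be nonincreasing. A reflected path started at $z\ge\beta(t)$ never exceeds $z$, so $g(t,z)=0$. Hence
$$\tau^\beta=\inf\{t:\zeta_t\ge\beta(t)\},\qquad\gamma v_*(\mu_\beta)=\kappa\,\mathbb E^{\mathbb Q}[\tau^\beta].$$

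**Uniform, Beta and exponential laws.** For these laws, truncated at $T$ if necessary, $\mu([0,t])$ vanishes only polynomially as $t\downarrow0$. The next result shows that no first-passage time of the prices is then a worst default.

**Corollary 7.** *Assume (F), with $0$ and $\pi^M$ interior to $C$. Suppose that $\mu\ne\delta_0$ and $\limsup_{t\downarrow0}t\log\mu([0,t])=0$. Then no worst default is a stopping time of the prices.*

*Proof.* Choose $\beta$ with $\mu_\beta=\mu$, and let $\tau$ be a worst default. We have $J_0>0$, because $e^{-J_0}\le K(\pi^M,\tau)=\mathbb E^{\mathbb Q}[e^{-\kappa\tau}]<1$.

If $\tau$ is a stopping time of the prices, (12) gives $H_\tau=\zeta_\tau$. The process $H-\zeta$ starts from $J_0$ and satisfies
$$d(H-\zeta)_t=(1-\phi_t)\,\theta\cdot dW_t+(1-2\phi_t)\kappa\,dt,\qquad0\le\phi\le1 .$$
The exponential martingale inequality gives
$$\mu([0,t])\le\exp\Big(-\frac{(J_0-\kappa t)^2}{4\kappa t}\Big)\qquad\text{for }t<J_0/\kappa.$$
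This contradicts the assumption on $\mu$. ∎

**Dependence against the shape of the law.** For an independent default, $\pi^M$ minimizes $\mathbb E[e^{-\gamma G^\pi_t}]$ for every $t$, so
$$\gamma v(\tau)=-\log\int e^{-\kappa t}\mu(dt).$$
The variance of $\mu$ enters at order $|\theta|^4$ and its third cumulant at order $|\theta|^6$. Dependence enters earlier.

**Proposition 8.** *Assume (F) and $|\theta|\le1$, and let $B=\theta\cdot W/|\theta|$. For every $\tau\in\mathcal T(\mu)$,*
$$\gamma v(\tau)=\frac{|\theta|^2}2\int t\,\mu(dt)-\frac{|\theta|^3}2\,\mathbb E[\tau B_\tau]+O(|\theta|^4),$$
*with a constant that depends only on $T$.*

*Proof.* The strategy $\pi^M$ and Jensen's inequality under $\mathbb Q$ give
$$-\log\mathbb E^{\mathbb Q}[e^{-\kappa\tau}]\le\gamma v(\tau)\le\kappa\,\mathbb E^{\mathbb Q}[\tau].$$
By Hoeffding's lemma, these bounds differ by at most $\kappa^2T^2/8$. Finally,
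$$\mathbb E^{\mathbb Q}[\tau]=\mathbb E\big[\tau e^{-|\theta|B_T-\kappa T}\big]=\mathbb E[\tau]-|\theta|\,\mathbb E[\tau B_T]+O(|\theta|^2),$$
and $\mathbb E[\tau B_T]=\mathbb E[\tau B_\tau]$. ∎

Suppose that $\mu(\{0\})=0$ and that $\mu$ is not a point mass. By [5, Corollary 1.1], $\mathbb E[\tau B_\tau]$ has a unique maximizer in $\mathcal T(\mu)$, which is a hitting time of $B$. The independent default gives $0$ and is not a hitting time, so the maximum is positive. For small Sharpe ratios, assuming independence therefore overstates the guaranteed value of $\gamma v$ by a term of exact order $|\theta|^3$. Changing the law at a fixed mean, while keeping independence, moves it only by $O(|\theta|^4)$.

## Appendix A. Defaults with a conditional density

In [15], the untruncated default time has an adapted conditional density, and hence an intensity $\lambda$. Hypotheses (HA) and (HB) there are integrability conditions on $\Lambda_t=\int_0^t\lambda_s\,ds$. Hypothesis (HA) holds if $\Lambda_T$ is bounded. Hypothesis (HB) holds if $\Lambda_t$ is bounded for each $t<T$ and $\Lambda_T=\infty$. A worst default need not have an intensity, but the infimum is unchanged.

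**Proposition 9.** *Consider the model of Section 2. Let $\bar\mu$ have a density $f$ on $(0,\infty)$, with $\bar\mu((t,\infty))>0$ for all $t<T$. Let $\mu$ be its image under $t\mapsto t\wedge T$. Then $v_*(\mu)$ is the infimum of $v(\tau\wedge T)$ over the times $\tau$ with law $\bar\mu$ that have an adapted conditional density and satisfy (HA) or (HB).*

*Proof.* Take a worst default. On $\{\tau=T\}$, extend it by an independent draw, so that it has law $\bar\mu$. Choose $0=t_0<t_1<\dots$ with $\bar\mu([t_k,\infty))=(1-\delta)^k$, and let $I_k=[t_k,t_{k+1})$.

With probability $\delta$, draw a new time from $\bar\mu$ conditioned on $I_0$. Otherwise, if $\tau\in I_k$, draw it from $\bar\mu$ conditioned on $I_{k+1}$. The new time has conditional density $f(t)q_t$, where
$$q=1\ \text{ on }I_0,\qquad q=\frac{\mathbb P(\tau\in I_k\mid\mathcal F_T)}{\bar\mu(I_k)}\ \text{ on }I_{k+1}.$$
The process $q$ is adapted and has mean one, so the new time has law $\bar\mu$.

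With a further probability $\delta$, replace this time by an independent one with law $\bar\mu$. Call the result $\tau_\delta$. Its cumulative intensity satisfies
$$\Lambda_t=-\log\mathbb P(\tau_\delta>t\mid\mathcal F_t)\le-\log\big(\delta\,\bar\mu((t,\infty))\big).$$
So (HA) holds if $\bar\mu((T,\infty))>0$, and (HB) holds otherwise.

With probability at least $(1-\delta)^2$, the quantile levels of $\tau_\delta$ and $\tau$ differ by at most $2\delta$. Hence $\tau_\delta\to\tau$ in probability. Both are stopping times of one filtration in which $W$ is a Brownian motion. Since $C$ is bounded, Itô's isometry and the Cauchy–Schwarz inequality give a constant $c_1$ such that
$$\sup_{\pi\in\mathcal A}\big|K(\pi,\tau_\delta\wedge T)-K(\pi,\tau\wedge T)\big|\le c_1\big(\mathbb E|\tau_\delta\wedge T-\tau\wedge T|\big)^{1/2}\to0 .$$
Thus $v(\tau_\delta\wedge T)\to v_*(\mu)$. ∎

## References

1. S. V. Anulova. On Markov stopping times with a given distribution for a Wiener process. *Theory Probab. Appl.* 25, 1980.
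2. G. Baker and A. Capponi. Multi-credit calibration via elastically stopped Lévy processes. arXiv:2608.10321, 2026.
3. J. R. Baxter and R. V. Chacon. Compactness of stopping times. *Z. Wahrsch. Verw. Gebiete* 40, 1977.
4. E. Bayraktar and C. W. Miller. Distribution-constrained optimal stopping. *Math. Finance* 29, 2019.
5. M. Beiglböck, M. Eder, C. Elgert and U. Schmock. Geometry of distribution-constrained optimal stopping problems. *Probab. Theory Related Fields* 172, 2018.
6. C. Blanchet-Scalliet, N. El Karoui, M. Jeanblanc and L. Martellini. Optimal investment decisions when time-horizon is uncertain. *J. Math. Econom.* 44, 2008.
7. A. Cadenillas, J. Cvitanić and F. Zapatero. Optimal risk-sharing with effort and project choice. *J. Econom. Theory* 133, 2007.
8. A. M. G. Cox and J. Wang. Root's barrier: construction, optimality and applications to variance options. *Ann. Appl. Probab.* 23, 2013.
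9. J. Cvitanić, D. Possamaï and N. Touzi. Moral hazard in dynamic risk management. *Management Sci.* 63, 2017.
10. S. Deng and X. Zhang. Distribution-constrained maximum stopping of maximum type. arXiv:2610.01585, 2026.
11. J.-L. Dupret and E. Motte. General bounds on functionals of the lifetime under life table constraints in a joint actuarial-financial framework. arXiv:2603.06238, 2026.
12. E. Ekström and S. Janson. The inverse first-passage problem and optimal stopping. *Ann. Appl. Probab.* 26, 2016.
13. N. El Karoui and X. Tan. Capacities, measurable selection and dynamic programming. Part II: Application in stochastic control problems. arXiv:1310.3364.
14. B. Ettinger, S. N. Evans and A. Hening. Killed Brownian motion with a prescribed lifetime distribution and models of default. *Ann. Appl. Probab.* 24, 2014.
15. A. Gennaro and T. Mastrolia. Delegated portfolio management with random default. arXiv:2410.13103, 2024.
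16. P. Glasserman and L. Yang. Bounding wrong-way risk in CVA calculation. *Math. Finance* 28, 2018.
17. B. Holmström and P. Milgrom. Aggregation and linearity in the provision of intertemporal incentives. *Econometrica* 55, 1987.
18. M. Jeanblanc, T. Mastrolia, D. Possamaï and A. Réveillac. Utility maximization with random horizon: a BSDE approach. *Int. J. Theor. Appl. Finance* 18, 2015.
19. R. L. Karandikar. On pathwise stochastic integration. *Stochastic Process. Appl.* 57, 1995.
20. Y. Li, Z. Q. Xu and X. Y. Zhou. Robust utility maximisation with intractable claims. *Finance Stoch.* 27, 2023.
21. M. Sion. On general minimax theorems. *Pacific J. Math.* 8, 1958.
22. R. Wilson. The theory of syndicates. *Econometrica* 36, 1968.
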